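# On thrash-proof structures for Bayesian knowledge bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Validating a Bayesian Knowledge Base (BKB) by refining its weights can end in thrashing: the test cases do not contradict one another, yet no choice of weights satisfies them all. The known remedy revises the structure after the test cases have been seen. We ask how many rules are needed if the structure is fixed in advance and must not thrash on any consistent set of at most $k$ test cases. We consider BKBs on $N$ binary variables, with cyclic dependencies allowed and with no auxiliary variables. The minimum number of rules is $2N$ for $k=1$, $\Theta(2^{N/2})$ for $k=2,3$, and $2^{N-\Theta(\sqrt{N\log N})}$ for $4\le k\le 7$. Thus four test cases already force a size of $2^{N-o(N)}$. Nevertheless, for every fixed $k$ there is an $\varepsilon>0$ such that $2^{N-N^{\varepsilon}}$ rules suffice for large $N$. With no limit on the number of test cases, the minimum is exactly $2^N+N-1$. The proofs relate thrashing to short cycles in the incidence graph of two subcube partitions.

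*Keywords:* Bayesian knowledge bases; Knowledge validation; Thrashing; Most probable explanation; Subcube partitions

## 1. Introduction

A knowledge base is usually built before the cases that will test it are collected. When the experts later supply queries together with the answers they expect, the knowledge engineer would like to remove any disagreement by adjusting numerical parameters alone. Whether this is possible depends on structural choices that were made without knowledge of the test cases.

We study this situation for Bayesian Knowledge Bases (BKBs) [13], which represent uncertain knowledge by weighted "if–then" rules. BKBs are more flexible than Bayesian networks. A rule mentions only the context in which it applies, different values of a variable may be supported in different contexts, and dependencies may be cyclic.

Adjusting the weights of a BKB to repair one test case may break another, and the repairs may never settle. This phenomenon is called *thrashing* [10]. Santos and Dinh [11] characterized the test case sets that some BKB satisfies, and called them *consistent*. They observed that a given structure can thrash even on a consistent set, and they proposed to extend the structure with rules tailored to that set.

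This raises a question about design. Can the structure be chosen beforehand so that thrashing cannot occur? A full joint table will do, but one might hope for something much smaller when the experts will supply only a few test cases. We call a structure *$k$-thrash-proof* if it thrashes on no consistent set of at most $k$ test cases. For $N$ binary variables and no auxiliary variables, we obtain the following bounds on the least number of rules in such a structure.

| Number of test cases | Least number of rules |
|---|---|
| $k=1$ | $2N$ |
| $k=2,3$ | $\Theta(2^{N/2})$ |
| $4\le k\le 7$ | $2^{N-\Theta(\sqrt{N\log N})}$ |
| fixed $k\ge 8$, large $N$ | between $2^{N-5\sqrt{N\log N}}$ and $2^{N-N^{\varepsilon_k}}$, where $\varepsilon_k>0$ |
| $k\ge 2N$ | $\Theta(2^N)$ |
| unlimited | $2^N+N-1$ |

The lower bounds allow cyclic structures, while all of our constructions are acyclic. The main result is the third line. Four test cases cause thrashing when they form a cycle in a certain graph on the rules. The classical bound for graphs without four-cycles gives only $\Omega(2^{2N/3})$ rules. We obtain the much larger true value from the fact that the condition of each rule is a conjunction.

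Section 2 reviews BKBs and their validation, and Section 3 defines thrash-proof structures. Section 4 connects thrashing with short cycles. Sections 5 and 6 give the lower bounds and the constructions. Related work and conclusions follow in Sections 7 and 8. The longer proofs are in Appendix A.

## 2. Background

We recall the definitions of [11,13], specialized to binary random variables $R_1,\dots,R_N$. Throughout, $\log$ denotes the logarithm to base 2.

### 2.1. Rules and inferences

An *I-node* is an instantiation $R_v=b$ with $b\in\{0,1\}$. A *state* is a set of I-nodes with at most one for each variable. It is *complete* if it has one for each variable, and we identify complete states with points of $\{0,1\}^N$. Two states are *mutually exclusive* if they give different values to some variable, and *compatible* otherwise.

**Definition 2.1.** A *structure* $G$ is a finite set of *rules*, or S-nodes. Each rule has an I-node as its *head* and a state as its *tail*. Distinct rules with the same head must have mutually exclusive tails. The *size* $|G|$ is the number of rules.

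A *weight assignment* is a map $w:G\to[0,1]$ such that $w(q)+w(q')\le1$ whenever $q,q'$ have compatible tails and their heads are the two values of one variable. The pair $(G,w)$ is a *BKB*.

A structure is thus the correlation-graph of a BKB, written as a set of rules. A rule *fires* in a complete state $x$ if its head and tail are contained in $x$. By mutual exclusivity, at most one rule fires for each variable.

The state $x$ *has an inference* if a rule fires for every variable and these rules are acyclic. The latter means that the variables can be ordered so that each tail mentions only variables preceding that of the head. In this case, $P(x)$ is the product of the weights of these $N$ rules.

### 2.2. Test cases and thrashing

A *test case* $t=\langle e,R_v=b\rangle$ consists of a state $Evi(t)=e$ and an expected answer $Ans(t)=(R_v=b)$ compatible with $e$. A complete state containing $e$ is *correct* for $t$ if it contains $Ans(t)$, and *incorrect* otherwise.

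A BKB *satisfies* $t$ if some correct state has an inference that is strictly more probable than the inference of every incorrect state. In other words, the answer is read from the most probable explanation of the evidence.

**Definition 2.2** [11]. A set of test cases $T=\{t_1,\dots,t_r\}$ is *consistent* if one can choose a correct complete state $\theta_i$ for each $t_i$ so that the links
$$t_i\to t_j\quad\text{whenever $\theta_j$ is incorrect for $t_i$}$$
form an acyclic graph.

By [11, Theorem 5.3], $T$ is consistent exactly when some BKB satisfies all its members. Following [11, Proposition 6.1], we say that $G$ *thrashes* on $T$ if no weight assignment for $G$ satisfies all members of $T$.

## 3. Thrash-proof structures

Every structure thrashes on an inconsistent set, so we can only ask for protection against consistent ones.

**Definition 3.1.** A structure is *$k$-thrash-proof* if it thrashes on no consistent set of at most $k$ test cases. We write $m(N,k)$ for the least size of a $k$-thrash-proof structure on $R_1,\dots,R_N$.

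Clearly $m(N,k)$ is nondecreasing in $k$. Call a structure *complete* if every complete state has an inference.

Every 1-thrash-proof structure is complete. Indeed, given $x$, take one of its I-nodes as the expected answer and the others as evidence. This single test case is consistent, and $x$ is its only correct state. In particular, each I-node is the head of a rule, so $m(N,1)\ge2N$.

From now on we consider complete structures. We also discard rules whose tails mention the variable of the head, since such rules belong to no inference.

## 4. Thrashing and short cycles

A *subcube* $C$ of $\{0,1\}^n$ is obtained by fixing some of the coordinates. We write $F(C)$ for its set of free coordinates, and call $|F(C)|$ its *dimension*.

**Definition 4.1.** A *pair* $\Pi=(\mathcal A,\mathcal B)$ consists of two partitions of $\{0,1\}^n$ into subcubes, called *cells*. Its size is $|\mathcal A|+|\mathcal B|$. The bipartite multigraph $\Gamma(\Pi)$ has vertex classes $\mathcal A$ and $\mathcal B$. It has one edge for each point $z$, joining the cells $\mathcal A(z)$ and $\mathcal B(z)$ that contain $z$. The *girth* of $\Pi$ is the length of a shortest cycle in $\Gamma(\Pi)$.

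Parallel edges form a cycle of length two, and a forest has infinite girth. A walk is *non-backtracking* if consecutive edges are distinct. We will use the fact that a non-backtracking walk of positive length that returns to its start contains a cycle.

### 4.1. A condition that causes thrashing

Let $G$ be complete, and fix a variable $R_v$. The tails of the rules with head $R_v=0$ partition the cube of the other $N-1$ variables. So do the tails of the rules with head $R_v=1$. We obtain a pair $(\mathcal A_v,\mathcal B_v)$, whose graph $\Gamma_v$ has the rules for $R_v$ as its vertices.

Let $W_v$ be the set of points $z\in\{0,1\}^{N-1}$ such that $R_v$ occurs in the tail of no rule firing in $(z,R_v=0)$. For such a point, the same rules for the other variables fire in $(z,R_v=1)$. Hence the definition is symmetric in the two values of $R_v$.

Every inference has a last variable, although in a cyclic structure that variable may depend on the state. Each point of $W_v$ accounts for two complete states, so
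$$\sum_{v=1}^N|W_v|\ge2^{N-1}.\tag{1}$$

**Lemma 4.1.** *If the edges $W_v$ contain a cycle of length $\ell$ in $\Gamma_v$, then $G$ thrashes on a consistent set of $\ell$ test cases. These test cases all ask about $R_v$ and have pairwise mutually exclusive evidence.*

**Example 1.** Let $R_1$ and $R_2$ have rules with empty tails. For $a,b\in\{0,1\}$, take the rules $R_1=a\Rightarrow R_3=0$ and $R_2=b\Rightarrow R_3=1$, with weights $\alpha_a$ and $\beta_b$. Then $\Gamma_3$ is a four-cycle. The four test cases asking for $R_3=R_1\oplus R_2$ require
$$\alpha_0>\beta_0>\alpha_1>\beta_1>\alpha_0.$$

### 4.2. A condition that prevents thrashing

Suppose that for each $v$ we are given a pair $\Pi_v$ on the cube of $R_1,\dots,R_{v-1}$. Use the cells of its first partition as tails for $R_v=0$, and those of its second partition as tails for $R_v=1$. This defines a complete acyclic structure $G(\Pi_1,\dots,\Pi_N)$. Its size is the sum of the sizes of the pairs.

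**Lemma 4.2.** *If every $\Pi_v$ has girth greater than $k$, then $G(\Pi_1,\dots,\Pi_N)$ is $k$-thrash-proof.*

The test cases in this lemma may have arbitrary partial evidence and may ask about different variables. The idea is that thrashing gives a linear dependence among inferences with at most $k$ positive coefficients. At the first variable where this dependence becomes visible, it must be supported on a cycle.

## 5. Lower bounds

Counting edges in the graphs $\Gamma_v$ gives the first two parts of the following proposition. The third comes from a dimension count.

**Proposition 5.1.** *For every $N\ge1$:*

*(a) $m(N,2)\ge2^{(N+1)/2}$;*

*(b) $m(N,2N)>2^{N-2}$;*

*(c) $m(N,2^N-1)\ge2^N+N-1$.*

For four test cases we need the geometry of the cells. Because (1) only guarantees that some $W_v$ has density $1/N$, we must also find the cycle within a prescribed sparse set of edges.

**Lemma 5.1.** *Let $n$ be sufficiently large, let $\Pi$ be a pair on $\{0,1\}^n$, and let $W$ be a set of at least $2^n/(n+1)$ points. If the edges $W$ contain no cycle of length at most four, then $\Pi$ has size at least $2^{\,n-4.5\sqrt{n\log n}}$.*

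Briefly, a small pair has cells of large dimension $d$. Among the $\mathcal B$-cells through nearby points of one $\mathcal A$-cell, many then share about $d^2/n$ free coordinates. Two such $\mathcal B$-cells run parallel along a subcube with about $2^{d^2/n}$ points. If they are joined in the same way at two of those points, there is a short cycle. This becomes unavoidable when $d^2/n$ exceeds a constant multiple of $\log n$.

Taking $n=N-1$ and combining (1) with Lemmas 4.1 and 5.1 gives our main lower bound.

**Theorem 5.2.** *For all sufficiently large $N$, every complete structure on $N$ binary variables with fewer than $2^{N-5\sqrt{N\log N}}$ rules thrashes on a consistent set of at most four test cases. In particular,*
$$m(N,4)\ge2^{N-5\sqrt{N\log N}}.$$

**Remark.** Long evidence is not essential to this obstruction. Four distinct points can be told apart on three coordinates. Restrict the evidence of each test case in Lemma 4.1 to those coordinates, and ask for all $N$ I-nodes of its original correct state. The resulting set is consistent, since these states produce no links, and satisfying it implies the original inequalities. Thus the structures in Theorem 5.2 also thrash on at most $4N$ test cases with at most three evidence I-nodes each.

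## 6. Building thrash-proof structures

By Lemma 4.2, it suffices to construct small pairs of large girth.

### 6.1. Elementary pairs

Three pairs on $\{0,1\}^n$ are immediate.

- In the *trivial pair*, each partition has one cell. Its size is 2 and its girth exceeds 1.
- In the *star pair*, $\mathcal A$ consists of single points and $\mathcal B$ has one cell. Its size is $2^n+1$ and its girth is infinite.
- For the *split pair*, divide the coordinates into sets $X_A,X_B$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. The cells of $\mathcal A$ have free set $X_A$, and those of $\mathcal B$ have free set $X_B$. Its size is $2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}$. Its graph is simple and bipartite, so its girth exceeds 3.

The split pair depends on the freedom to support the two values of a variable in different contexts. In a Bayesian network, whether its tables are stored in full or as decision trees, we have $\mathcal A_v=\mathcal B_v$. Two points of $W_v$ in one cell are then parallel edges. By (1) and Lemma 4.1, such a structure needs at least $2^N$ rules to be even 2-thrash-proof.

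### 6.2. Lifting a pair

To remove cycles from the split pair, we replace each coordinate by a block of coordinates whose parity represents it. A cell then uses one coordinate from each block in which it is free. Different cells make different choices.

Formally, let $\Pi$ be a pair with coordinate set $X$. Let $\Lambda$ be a finite vector space over $\mathbb F_2$, and let $M$ be an $X\times X$ matrix with entries in $\Lambda$. For $y\in\{0,1\}^X$, put $(My)_i=\sum_{j:y_j=1}M_{ij}$. The *corner* $c(C)$ of a cell is its point with all free coordinates zero. Define
$$\pi:\{0,1\}^{X\times\Lambda}\to\{0,1\}^X,\qquad \pi(x)_i=\bigoplus_{\lambda\in\Lambda}x_{i,\lambda}.$$

**Definition 6.1.** In the *lift* of $\Pi$ by $M$, the $\mathcal A$-cell through $x$ is the subcube through $x$ with free set
$$\{(i,(Mc(C))_i):i\in F(C)\},\qquad\text{where }C=\mathcal A(\pi(x)).$$
The $\mathcal B$-cells are defined in the same way.

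The map $\pi$ takes this subcube bijectively onto $C$, so all its points define the same subcube. The lift is therefore a pair, with cells of unchanged dimension. Moreover, $\pi$ takes non-backtracking walks to non-backtracking walks, and it does not increase Hamming distance.

One lift, by a suitably pruned random matrix, matches Lemma 5.1.

**Lemma 6.1.** *For all sufficiently large $n$, there is a pair on $\{0,1\}^n$ of girth at least 8 whose cells all have dimension $\Omega(\sqrt{n\log n})$.*

For longer cycles we lift repeatedly. With Cauchy matrices, a short cycle in a lift forces a cycle of at most half its length in the preceding pair.

**Lemma 6.2.** *Fix $k\ge4$, and put $\gamma=(k^2+1)^{1-\lfloor\log k\rfloor}$. For all sufficiently large $n$, there is a pair on $\{0,1\}^n$ of girth greater than $k$ whose cells all have dimension $\Omega(n^\gamma)$. The implied constant depends on $k$.*

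### 6.3. The size of thrash-proof structures

Combining the constructions with Section 5 gives the following.

**Theorem 6.3.** *For structures on $N$ binary variables, with no auxiliary variables:*

*(a) $m(N,1)=2N$.*

*(b) For $k=2,3$, we have $2^{(N+1)/2}\le m(N,k)\le6\cdot2^{N/2}$.*

*(c) For $4\le k\le7$, we have $m(N,k)=2^{N-\Theta(\sqrt{N\log N})}$.*

*(d) For fixed $k\ge8$ and sufficiently large $N$,*
$$2^{N-5\sqrt{N\log N}}\le m(N,k)\le2^{N-N^{\varepsilon_k}},\qquad\varepsilon_k=(k^2+1)^{-\log k}.$$

*(e) For $k\ge2N$, we have $2^{N-2}<m(N,k)\le2^N+N-1$. For $k\ge2^N-1$, we have $m(N,k)=2^N+N-1$.*

**Remark.** The exclusion of auxiliary variables matters. Suppose we add a $k$-valued variable $H$ that no test case may mention. Take the rules $\emptyset\Rightarrow H=i$ and $H=i\Rightarrow R_v=b$ for all $i,v,b$.

Given a consistent set of at most $k$ test cases in topological order, give $H=i$ weight $2^{-i}$ for each test case $t_i$. Give weight 1 to the rules leading from $H=i$ to the I-nodes of $\theta_i$, and weight 0 to all remaining rules. If $\theta_j$ is incorrect for $t_i$, then $j>i$, so every test case is satisfied. Hence $k(2N+1)$ rules suffice in this larger domain.

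## 7. Related work

The closest work is that of Santos and Dinh [11], whose notions of consistency and thrashing we use. Their two-case example of thrashing is a cycle of length two in our terminology. Santos, Gu and Santos [12] study small changes of weights that correct a BKB. Valtorta and Loveland [15] prove hardness results for fitting the parameters of a belief network to cases. In these works the cases are part of the input. We know of no earlier bounds on the size of a BKB structure that must accommodate every small consistent set.

The expressive power of a fixed Bayesian network has been studied through parity functions [7], inner product spaces [9] and polynomial decision boundaries [16]. Example 1 is a parity obstruction of this familiar kind. Our lower bounds differ in that they cover arbitrary context-specific and cyclic rules, and they limit the number of examples that witness a failure.

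Being thrash-proof is related to the neighborliness of polytopes. Kahle [5] proves that, in a hierarchical log-linear model containing all interactions of order at most $j$, every linear dependence among states has at least $2^j$ positive coefficients. The use of positive supports in our proof of Lemma 4.2 follows this approach. With his bound, the same argument shows that an undirected model with $O(N^3)$ parameters can satisfy every consistent set of seven test cases. Theorem 5.2 therefore separates BKBs exponentially from undirected models on the same variables.

Tran and Ziegler [14] characterize neighborly edge polytopes of bipartite graphs by the absence of short cycles, which is close in spirit to Section 4. Their size bounds come from extremal results on arbitrary graphs. For four test cases, that route gives $\Omega(2^{2N/3})$ rules by the Kővári–Sós–Turán theorem [6]. Incidence graphs of projective planes show that the graph bound cannot be improved. Lemmas 5.1 and 6.1 determine the different behavior of graphs that come from subcubes.

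Recent work on subcube partitions concerns irreducibility [3] and enumeration [1,4]. Raising girth by graph lifts is a known technique; see [2]. Our constructions need lifts that again consist of subcubes and that use few coordinates. The deletion method, the Cauchy–Schwarz bound for set intersections, and the properties of Cauchy matrices [8] used below are standard.

## 8. Conclusion

On binary variables, thrashing cannot be prevented in advance at a reasonable cost unless the domain is enlarged. Two test cases require exponentially many rules. The flexibility of BKBs gives a quadratic saving over Bayesian networks for two or three test cases, but four test cases require $2^{N-o(N)}$ rules. A validation tool that is to handle every consistent set while keeping the BKB compact must therefore be able to revise its structure or to use auxiliary variables.

For fixed $k\ge8$ we have not determined the order of $N-\log m(N,k)$. It lies between a positive power of $N$ and $5\sqrt{N\log N}$, and we do not know whether its order changes again at $k=8$. The corresponding questions for variables with more than two values also remain open.

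## Appendix A

For a complete structure $G$, let $\chi(x)\in\{0,1\}^G$ indicate the rules that fire in $x$.

### A.1. Proof of Lemma 4.1

Orient the cycle. For an edge $z$ directed from a rule $q$ to a rule $q'$, take the test case with evidence $z$ and with the head of $q$ as expected answer. Distinct edges are distinct assignments to the same variables, so the evidence is pairwise mutually exclusive. There are consequently no links in Definition 2.2, and the set is consistent.

Only two complete states contain $z$. Since $z\in W_v$, their probabilities are $p\,w(q)$ and $p\,w(q')$ for a common factor $p\ge0$. Satisfying the test case thus requires $w(q)>w(q')$. These inequalities cannot all hold around a cycle. □

### A.2. Proof of Lemma 4.2

Let $t_1,\dots,t_r$, with $r\le k$, be a consistent set with states $\theta_i$. Number them so that $t_i\to t_j$ implies $i<j$. It suffices to find $\varphi\in\mathbb R^G$ such that
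$$\langle\varphi,\chi(\theta_i)-\chi(y)\rangle>0\quad\text{for all $i$ and all $y$ incorrect for $t_i$.}\tag{2}$$
Indeed, put $w(q)=\exp(\varphi(q)-K)$, with $K$ so large that all weights are at most $1/2$. This is a weight assignment, and $\ln P(x)=\langle\varphi,\chi(x)\rangle-NK$.

Gordan's theorem states that a finite system $\langle\varphi,a_j\rangle>0$ has no solution exactly when a nontrivial nonnegative combination of the $a_j$ vanishes. Suppose that (2) has no solution, and let $\mu_{i,y}\ge0$ be the coefficients of such a combination. Writing $\delta_x$ for the indicator function of the state $x$, put
$$f=\sum_{i,y}\mu_{i,y}(\delta_{\theta_i}-\delta_y).$$
Then $\sum_xf(x)=0$ and $\sum_xf(x)\chi(x)=0$. Also, $f$ is positive on at most $k$ states.

We check that $f\ne0$. Let $i$ be least such that some $\mu_{i,y}$ is positive. If $f(\theta_i)\le0$, then $\mu_{j,\theta_i}>0$ for some $j$. This gives a link $t_j\to t_i$, so $j<i$, a contradiction.

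For $u\in\{0,1\}^v$, let $f_v(u)$ be the sum of $f$ over the states beginning with $u$. We have $f_0=0$ and $f_N\ne0$. Take the least $v$ with $f_v\ne0$. Since $f_{v-1}=0$, we may define a nonzero function on $\{0,1\}^{v-1}$ by
$$g(z)=f_v(z,0)=-f_v(z,1).$$

The equation $\sum_xf(x)\chi(x)=0$, read at the rules for $R_v$, says that $g$ sums to zero on every cell of $\Pi_v$. Hence no vertex of $\Gamma(\Pi_v)$ meets exactly one edge of the support of $g$. That support therefore contains a cycle, and so it has more than $k$ points.

For each such point $z$, one of $f_v(z,0),f_v(z,1)$ is positive. Thus $f$ is positive on some state beginning with $z$. This gives more than $k$ positive values of $f$, a contradiction. □

### A.3. Proof of Proposition 5.1

In each part, let $G$ be thrash-proof for the stated number of test cases.

(a) By Lemma 4.1, no $W_v$ contains parallel edges. Hence (1) gives
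$$2^{N-1}\le\sum_v|\mathcal A_v||\mathcal B_v|\le|G|^2/4.$$

(b) Take the disjoint union of the graphs $\Gamma_v$, keeping only the edges $W_v$. It has $|G|$ vertices, at least $2^{N-1}$ edges, and girth greater than $2N$.

Suppose $|G|\le2^{N-2}$. Repeatedly delete vertices of degree at most two. This cannot exhaust the graph, since doing so would remove at most $2(|G|-1)$ edges. We are left with a subgraph of minimum degree at least three. In it, at least $2^N$ non-backtracking walks of length $N$ start at any given vertex. By the girth bound their endpoints are distinct, contradicting $|G|\le2^{N-2}$.

(c) We show that the vectors $\chi(x)$ are linearly independent. Suppose $\sum_xf(x)\chi(x)=0$ with $f\ne0$. Summing the coordinates belonging to the rules for $R_1$ gives $\sum_xf(x)=0$.

List the complete states as $x_1,\dots,x_{2^N}$ in Gray code order, so that consecutive states differ in one variable. Put $s_j=f(x_1)+\dots+f(x_j)$. The $s_j$ are not all zero, and summation by parts gives
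$$\sum_{j<2^N}s_j\bigl(\chi(x_j)-\chi(x_{j+1})\bigr)=0.\tag{3}$$

For each $j$ with $s_j\ne0$, take the test case whose evidence is the common part of $x_j$ and $x_{j+1}$. Choose its answer so that $x_j$ is correct if $s_j>0$, and $x_{j+1}$ is correct if $s_j<0$. Direct the corresponding edge of the path from the correct state to the incorrect one. A cycle of links would be a directed closed walk in an oriented path, which is impossible. So these test cases are consistent, and some $w$ satisfies them.

Replacing zero weights by sufficiently small positive numbers preserves the resulting strict inequalities between products. The inner product of the left side of (3) with $\ln w$ is then positive, a contradiction.

Finally, the sum of the coordinates of $\chi(x)$ over the rules for $R_v$ is the same for every $v$. These are $N-1$ independent homogeneous linear conditions. Hence $2^N\le|G|-(N-1)$. □

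### A.4. Proof of Lemma 5.1

Put $\Delta=\lceil8\log n\rceil$ and $d=\lceil\sqrt{2n\Delta}\,\rceil$, so that $d=(4+o(1))\sqrt{n\log n}$. It suffices to derive a contradiction from
$$|\mathcal A|+|\mathcal B|\le2^{n-d}/n^2.$$
Under this assumption, at most $2^n/n^2$ points lie in a cell of dimension less than $d$.

Call two distinct points $z,z'\in W$ *aligned* if

- they lie in the same $\mathcal A$-cell,
- they are at Hamming distance at most 6, and
- $|F(\mathcal B(z))\cap F(\mathcal B(z'))|\ge\Delta$.

*Step 1: few points are aligned.* Fix a nonzero vector $u$ of weight at most 6. Addition of points is modulo 2. Whenever $z$ and $z+u$ are aligned, put
$$K(z)=\mathcal B(z)\cap\bigl(\mathcal B(z+u)+u\bigr).$$
This is a subcube through $z$ of dimension at least $\Delta$.

These subcubes are pairwise disjoint. Indeed, suppose $p\in K(z)\cap K(y)$ with $z\ne y$. Then
$$\mathcal B(z)=\mathcal B(p)=\mathcal B(y),\qquad\mathcal B(z+u)=\mathcal B(p+u)=\mathcal B(y+u).$$
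We also have $\mathcal A(z)=\mathcal A(z+u)$ and $\mathcal A(y)=\mathcal A(y+u)$. Hence the edges $z,\ z+u,\ y+u,\ y$ form a closed non-backtracking walk in $W$. It contains a cycle of length at most four, contrary to the hypothesis.

For each $u$ there are therefore at most $2^{n-\Delta}$ choices of $z$. There are at most $n^6$ choices of $u$. So at most $2^n/n^2$ points are aligned with another point.

Remove these points from $W$, together with all points lying in a cell of dimension less than $d$. The remaining set $W'$ satisfies
$$|W'|\ge2^n\left(\frac1{n+1}-\frac2{n^2}\right)\ge\frac{2^n}{2n}.\tag{4}$$

*Step 2: the remaining set is sparse.* For any point $p$, let $S(p)$ consist of the points of $W'\cap\mathcal A(p)$ at distance exactly 3 from $p$. Put $s=|S(p)|$. For each $z\in S(p)$, choose a $d$-element subset $E_z$ of $F(\mathcal B(z))$.

Distinct points of $S(p)$ lie in one $\mathcal A$-cell, are at distance at most 6, and are not aligned. So their sets meet in fewer than $\Delta\le d^2/(2n)$ coordinates. If $r_i$ of the sets contain coordinate $i$, the Cauchy–Schwarz inequality gives
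$$\frac{(sd)^2}{n}\le\sum_ir_i^2=\sum_{z,z'\in S(p)}|E_z\cap E_{z'}|\le sd+\frac{s^2d^2}{2n}.$$
Thus $s\le2n/d$.

Each point of $W'$ has an $\mathcal A$-cell of dimension at least $d$, so it belongs to $S(p)$ for at least $\binom d3$ points $p$. Consequently,
$$|W'|\le\frac{2^n\cdot2n}{d\binom d3}=O\!\left(\frac{2^n}{n\log^2n}\right).$$
For large $n$ this contradicts (4). □

### A.5. Proof of Lemma 6.1

We use two observations here and in A.6. First, a pair can be padded with new coordinates that are fixed in every cell. This replaces its graph by disjoint copies and preserves both girth and cell dimension.

Second, at each cell of a cycle, the two incident edges of the cycle are distinct points of that cell. Call the set of coordinates on which they differ the *move* at that cell. A move is a nonempty set of free coordinates. Every coordinate belongs to an even number of the moves of a cycle.

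Let $s$ be a large power of two, let $|\Lambda|=s$, and put $d_0=\lfloor(s\ln s)/6\rfloor$. Take disjoint sets $X_A,X_B$ of size $d_0$. Choose the entries of a matrix $M$ on $X_A\cup X_B$ independently and uniformly from $\Lambda$.

A *pattern* is a cyclically indexed sequence of nonempty sets $D_1,\dots,D_\ell$, with $\ell\in\{4,6\}$, such that

- $D_r\subseteq X_A$ for odd $r$ and $D_r\subseteq X_B$ for even $r$, and
- each element of $U=\bigcup_rD_r$ belongs to exactly two terms of the sequence.

For $i\in U$, these two terms are $D_{r-1}$ and $D_{r+1}$ for some $r$. Put $D(i)=D_r$. When $\ell=4$, both choices of $r$ give the same set. Call the pattern *bad* if
$$\sum_{j\in D(i)}M_{ij}=0\qquad\text{for every }i\in U.\tag{5}$$

These are nonempty sums in different rows, so a pattern is bad with probability $s^{-|U|}$. For given $\ell$ and $U$ there are at most $3^{|U|}$ patterns. The expected number of bad patterns is therefore at most
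$$2(1+3/s)^{2d_0}\le2\exp(6d_0/s)\le2s.$$

Fix $M$ with at most $2s$ bad patterns, and delete one coordinate from each of them. Delete further coordinates until each side has $d=d_0-2s$ elements. No bad pattern remains. Now lift the split pair on the remaining coordinates by the restriction of $M$.

The lift has no cycle of length two, because the split pair has none. Suppose it has a cycle $C_1,\dots,C_\ell$ of length 4 or 6, with $C_1$ an $\mathcal A$-cell. Let $D_r$ be the image of the move at $C_r$ under $(i,\lambda)\mapsto i$.

Fix $i\in\bigcup_rD_r$. Each move contains at most one coordinate $(i,\lambda)$, and at most three moves contain one. Since each coordinate occurs an even number of times, exactly two moves do so, and they contain the same coordinate. Thus $D_1,\dots,D_\ell$ is a pattern.

Say that these two moves are at $C_{r-1}$ and $C_{r+1}$. In the split pair, the corners of $\pi(C_{r-1})$ and $\pi(C_{r+1})$ differ exactly on $D_r$. By Definition 6.1, the two cells can share a free coordinate $(i,\lambda)$ only if $\sum_{j\in D_r}M_{ij}=0$. Hence (5) holds, and the pattern is bad. This contradiction shows that the girth is at least 8.

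The lift has $2ds\le(s^2\ln s)/3$ coordinates. Given $n$, take the largest power of two $s$ with $(s^2\ln s)/3\le n$, and pad. Then $s=\Theta(\sqrt{n/\log n})$ and $d=\Theta(\sqrt{n\log n})$. □

### A.6. Proof of Lemma 6.2

Put $h=k^2$ and $L=\lfloor\log k\rfloor-1$. Let $\Pi^0$ be the split pair on a set $X_0=X_A\cup X_B$ of $2d$ coordinates.

Given $\Pi^j$ on $X_j$, let $\mathbb F$ be the smallest field of characteristic two with at least $(h+1)|X_j|$ elements. Choose pairwise distinct elements $a_{i,1},\dots,a_{i,h},b_i\in\mathbb F$ for $i\in X_j$. Let $\Pi^{j+1}$ be the lift of $\Pi^j$ with $\Lambda=\mathbb F^h$ and
$$M^{(j)}_{ii'}=\left(\frac1{a_{i,1}+b_{i'}},\dots,\frac1{a_{i,h}+b_{i'}}\right).$$

Viewed as a matrix over $\mathbb F$ with $h|X_j|$ rows, this is a Cauchy matrix, so all its square submatrices are nonsingular. Its product with a binary vector $y$ of weight $\omega\ge1$ therefore has fewer than $\omega$ zero entries. Hence
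$$\#\{i:(M^{(j)}y)_i=0\}<\omega/h.\tag{6}$$

**Claim.** *If $j\ge1$ and $\Pi^j$ has a cycle of length $\ell\le k$, then $\Pi^{j-1}$ has a cycle of length at most $\ell/2$.*

Let the largest move of the cycle have size $r$ and occur at the cell $C$. Each of its coordinates belongs to another move. Hence some other cell $C'$ of the cycle satisfies
$$|F(C)\cap F(C')|\ge r/k.\tag{7}$$
Free coordinates of $\mathcal A$-cells lie above $X_A$, and those of $\mathcal B$-cells lie above $X_B$. So $C$ and $C'$ belong to the same partition. Write $C_p,C'_p$ for their images in $\Pi^p$.

Suppose that $C_{j-1}\ne C'_{j-1}$, and take the least $p$ with $C_p\ne C'_p$. Then $F(C_p)=F(C'_p)$. For $p=0$, this holds because the cells belong to the same partition. For $p>0$, it holds because the free set of a lifted cell is determined by its image.

The vector $y=c(C_p)+c(C'_p)$ is therefore nonzero. Every point of $C_p$ differs from every point of $C'_p$ on the whole support of $y$. Any two edges of the cycle, regarded as points, are at distance at most $kr$, and projection does not increase distance. So $y$ has weight at most $kr$. By (6),
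$$|F(C_{p+1})\cap F(C'_{p+1})|<kr/h=r/k.$$
Further lifts cannot enlarge this intersection, since each free set projects bijectively onto the one below it. This contradicts (7).

Thus $C_{j-1}=C'_{j-1}$. The shorter arc of the cycle between $C$ and $C'$ projects to a non-backtracking walk that returns to its start and has positive length at most $\ell/2$. This proves the claim.

A cycle of length at most $k$ in $\Pi^L$ would now give one of length at most $k/2^L<4$ in the split pair. So $\Pi^L$ has girth greater than $k$. Finally,
$$|X_{j+1}|\le|X_j|\bigl(2(h+1)|X_j|\bigr)^h,$$
whence $|X_L|=O(d^{(h+1)^L})=O(d^{1/\gamma})$. Given $n$, we can therefore take $d=\Omega(n^\gamma)$ and pad. □

### A.7. Proof of Theorem 6.3

The lower bounds follow from Section 3, Proposition 5.1, Theorem 5.2 and monotonicity in $k$. For the upper bounds, apply Lemma 4.2 to pairs on cubes of dimensions $n=0,\dots,N-1$.

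Trivial pairs give $2N$ rules, proving (a). Split pairs give
$$\sum_{n<N}\left(2^{\lfloor n/2\rfloor}+2^{\lceil n/2\rceil}\right)\le\frac3{\sqrt2}\sum_{n<N}2^{n/2}<6\cdot2^{N/2}$$
rules, proving (b). Star pairs give $\sum_{n<N}(2^n+1)=2^N+N-1$ rules for every $k$, proving (e).

For (c) and (d), use star pairs when $n<N/2$. When $n\ge N/2$, use Lemma 6.1 or Lemma 6.2, respectively. Let $d$ be the least cell dimension among these latter pairs. The total size is at most
$$N(2^{N/2}+1)+N\,2^{N-d}.$$
In case (c), $d=\Omega(\sqrt{N\log N})$. In case (d), $d=\Omega(N^\gamma)$ with $\gamma>\varepsilon_k$. Both upper bounds follow. □
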